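# Kolmogorov Superposition for Operators with Mean Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal approximation theorems for operator learning use networks that grow as the error shrinks. For functions of $n$ variables, Kolmogorov's superposition theorem gives much more: an exact representation by two layers, the first of which does not depend on the target. It uses $2n+1$ terms, and no finite number of terms suffices in infinite dimensions. We prove that the theorem extends to non-linear operators once its outer sum is replaced by a mean. For every compact set of continuous input functions there is one integral layer, with a $C^\infty$ kernel and a single channel, from which every continuous operator is obtained exactly by applying a continuous function of one variable and averaging. This outer function depends linearly and almost isometrically on the operator. With one more linear layer, a single fixed ReLU neural operator works for all compact sets at once. We also show that the representation fails with finite sums, with a linear first layer, and with analytic activations, and we determine the optimal regularity exponent of the outer function on Hölder balls.

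## 1 Introduction

The theory of operator learning rests on density theorems. They state that a continuous operator on a compact set of functions can be approximated by a sufficiently large network [2, 3, 4]. In finite dimensions there is also an exact result, which came out of Hilbert's thirteenth problem. Kolmogorov's theorem [5], in the form given by Lorentz [6], provides continuous functions $h_{q,p}$ such that every $f\in C([0,1]^n)$ can be written as

$$f(u_1,\dots,u_n)=\sum_{q=1}^{2n+1} g\Big(\sum_{p=1}^n h_{q,p}(u_p)\Big) \tag{1}$$

with a continuous function $g$ of one variable.

Kolmogorov–Arnold networks [7] have renewed interest in (1), and a version for function spaces has been proposed as the basis of an architecture [8]. To our knowledge, however, it has remained open whether an exact theorem of this kind holds for operators. The inner sum has an obvious continuum form, the integral $\int h(s,x,u(x))\,dx$. The difficulty is the outer sum. Sternfeld [9] showed that its length must grow with the dimension of the domain, and the compact sets used in operator learning are usually infinite dimensional.

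We resolve this question by replacing the outer sum in (1) with a *mean*, the pooling also used in DeepOSets by Chiu, Nambiar, Syed, Siegel and Braga-Neto [1]. Following their universality proof, our inner layer uses compactness to reduce a set of functions to a finite grid and extracts values through normalized local averages. In the outer mean, the number of pooled terms plays no role, and only the fraction of useful terms has to be controlled. Kolmogorov takes $2n+1$ terms so that, at each input, a majority are useful. With a mean over a continuum of terms, the fraction that fails at a given resolution can be made as small as we like. We make these fractions summable over all resolutions. Most terms then determine the input function exactly, and the rest contribute an error operator of small norm, which can be inverted away.

### 1.1 Our Contributions

1. We formulate the superposition problem for operators in Section 3 and solve it in Theorem 5.1. The inner kernel is $C^\infty$, which is impossible in (1) even for $n=2$, and the outer function depends linearly on the operator.
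2. We construct in Theorem 5.2 one single-channel ReLU neural operator that serves as the inner map for every compact subset of $L^1$.
3. We prove in Theorem 6.1 that four natural simplifications of these results are false. In Theorem 6.2 we find the optimal regularity exponent of the outer function.

## 2 Related Work

Ostrand [10] extended Kolmogorov's theorem to finite-dimensional compact metric spaces, and Sternfeld [9] proved that $2n+1$ fixed inner functions are necessary in dimension $n\ge2$. The inner functions can be Lipschitz [11], but by the work of Vitushkin and Henkin [12] they cannot be $C^1$. Girosi and Poggio [13] raised this as an objection to using the theorem for networks. Kůrková [14] answered with an *approximate* version, in which many shifted staircase functions make the fraction of bad terms small. Our construction at a single resolution is a continuum form of her device. The reading of (1) as a composition of discrete Urysohn operators appears in [15].

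Universal approximation of operators goes back to Chen and Chen [2], whose theorem underlies DeepONet [3]. Neural operators are universal [4], even when their only non-local operation is an average [16]. Bounded width suffices if the depth grows [17], and recent uniform approximation bounds are given in [18]. DeepOSets [1] approximates a whole compact class of operators. All of these are approximation results. Lower bounds on the latent dimension of sum pooling appear in [19, 20], and entropy lower bounds for Lipschitz operators appear in [21].

The closest exact result in infinite dimensions is Milutin's lemma [22, 23]. It represents every continuous function on a compact metric space as an average of a function on the Cantor set, against measures that depend on the point. Our decoding map is of Milutin type. The lemma imposes no structure on the dependence on the point, whereas the content of a superposition theorem is that this dependence is additive, as in the inner sum of (1).

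## 3 Mathematical Formulation of the Superposition Problem for Operators

Let $K_1,K_2\subset\mathbb R^d$ be compact, and let $\lambda$ be a finite Borel measure with support $K_1$. Let $V\subset C(K_1)$ be compact. All compact sets are assumed non-empty. We write $\mathcal O$ for the space of continuous operators $G:V\to C(K_2)$, with the supremum norm. Setting $F(u,y)=G(u)(y)$ identifies $\mathcal O$ isometrically with $C(V\times K_2)$. A function is called *smooth* if it is $C^\infty$ on the ambient Euclidean space.

A *Urysohn layer* with kernel $h$ maps $u$ to the function

$$s\mapsto\int_{K_1}h(s,x,u(x))\,d\lambda(x),\qquad s\in[0,1].$$

We call $s$ the *seed*. It takes the place of the index $q$ in (1). The problem is to find one such layer from which every $G\in\mathcal O$ is obtained exactly by a second integral layer.

### 3.1 Examples of input sets

**Finitely many variables.** If $K_1$ has $n$ points, $\lambda$ is counting measure and $V=[0,1]^n$, a Urysohn layer is the inner sum of (1) with a continuous index.

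**Hölder balls.** Let $K_1=[0,1]^d$ with Lebesgue measure, and let $0<\alpha\le1$. The set

$$V_\alpha=\{u:\ \|u\|_\infty\le1,\ |u(x)-u(x')|\le|x-x'|^\alpha\text{ for all }x,x'\}$$

is compact and infinite dimensional. It is the test case in Section 6.

### 3.2 Exact universality

Let $X$ be a compact metric space. An *encoder* is a continuous function $\psi:[0,1]\times X\to\mathbb R$. A single continuous real measurement cannot locate the points of a high-dimensional space, even approximately. We therefore ask only that each point be located by most seeds.

**Definition 3.1 ($(\delta,\varepsilon)$-code).** A $(\delta,\varepsilon)$-code for $X$ consists of an integer $M\ge1$, an encoder $\psi$ with values in $[0,M]$, and a map $D:\{0,\dots,M\}\to X$ with the following property. For every $z\in X$, and all $s$ outside a set of measure at most $\varepsilon$ that may depend on $z$, the number $\psi(s,z)$ is an integer and

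$$\operatorname{dist}\big(D(\psi(s,z)),z\big)\le\delta .$$

Such codes can be computed by a single layer.

**Lemma 3.2.** For every compact $V\subset C(K_1)$ and all $\delta,\varepsilon>0$, there is a $(\delta,\varepsilon)$-code for $V$ whose encoder is a Urysohn layer with a smooth kernel.

**Definition 3.3 (Exact universality).** An encoder $\psi$ is exactly universal on $X$ with constant $C$ if there is a linear map $\Lambda:C(X)\to C_b(\mathbb R)$ of norm at most $C$ such that

$$F(z)=\int_0^1(\Lambda F)(\psi(s,z))\,ds\qquad\text{for all }F\in C(X),\ z\in X.$$

## 4 The Mean-Pooled Superposition Architecture

The architecture consists of a fixed encoder, a scalar function $g$, and a mean over the seed. The evaluation point $y$ enters the encoder through a bias. With a Urysohn layer as the encoder, the output is

$$\widehat G(u)(y)=\int_0^1 g\left(\int_{K_1}h(s,x,u(x))\,d\lambda(x)+b(s,y)\right)ds. \tag{2}$$

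This is (1) with both sums replaced by integrals.

We also consider an encoder made of the standard layers of a neural operator [4], with one channel:

$$\widehat G(u)(y)=\int_0^1 g\left(\int_0^1\kappa_2(s,t)\,\mathrm{ReLU}\Big(\int_{K_1}\kappa_1(t,x)u(x)\,d\lambda(x)+b_1(t)\Big)dt+b_2(s,y)\right)ds. \tag{3}$$

In both cases only $g$ may depend on the target operator.

## 5 Exact Universality of Mean-Pooled Superpositions

**Theorem 5.1 (Superposition theorem for operators).** Let $V\subset C(K_1)$ be compact and let $\eta>0$. There are smooth functions $h$ and $b$ such that every $G\in\mathcal O$ equals (2) on $V\times K_2$ for some continuous $g:\mathbb R\to\mathbb R$. The map $G\mapsto g$ can be chosen linear, with

$$\|G\|_{\mathcal O}\le\|g\|_\infty\le(1+\eta)\|G\|_{\mathcal O}. \tag{4}$$

**Theorem 5.2 (One ReLU encoder for all compact sets).** Let $\eta>0$. There are smooth functions $\kappa_1,\kappa_2,b_1,b_2$ with the following property. For every compact $V\subset L^1(\lambda)$ and every compact $K_2\subset\mathbb R^d$, each continuous $G:V\to C(K_2)$ equals (3) on $V\times K_2$ for some continuous $g$. Again $g$ can be chosen linear in $G$ and satisfying (4).

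**Remark 5.3.** By (4), a compact class of operators, as studied in [1], is almost isometric to a compact class of functions of one variable. The constant $1+\eta$ cannot be replaced by $1$ unless $V\times K_2$ embeds in the line. To see this, take points $z\ne z'$ and a target of norm one with values $1$ and $-1$ there. If $\|g\|_\infty\le1$, then $g=1$ on the range of $\psi(\cdot,z)$ and $g=-1$ on the range of $\psi(\cdot,z')$. Hence $\psi(0,\cdot)$ is injective.

*Proof overview.* Complete proofs are in Appendix A. There are three steps.

First, compactness gives a finite grid that determines every $u\in V$ to accuracy $\delta$. We apply a smooth staircase, shifted by $s$, to $u$ and take a normalized local average near each grid point. The averaging windows are much smaller than the grid spacing. For most seeds, $u$ stays on one step of the staircase throughout each window, so the averages are exactly integers. Writing them as digits proves Lemma 3.2.

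Second, we add codes of accuracy $2^{-k}$ and failure fraction $2^{-k}\varepsilon$, with rapidly decreasing weights. The weights keep the digits apart and make the kernel smooth. The sum $\psi$ has a continuous decoder $\pi$, defined on a compact subset of the line, with $\pi(\psi(s,z))=z$ for all but a fraction $\varepsilon$ of the seeds.

Third, an extension of $F\circ\pi$, used as the outer function, reproduces $F$ with error at most $2\varepsilon\|F\|_\infty$. This bound is independent of the modulus of continuity of $F$, so a Neumann series removes the error linearly. For Theorem 5.2, we replace grid values by moments and write each staircase as an integral of ReLUs. ∎

## 6 Optimality Results

In this section $K_1=[0,1]^d$ with Lebesgue measure, and the targets are scalar functionals. This is the case in which $K_2$ is a point.

### 6.1 Necessary features of the encoder

**Theorem 6.1.**

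(a) *Finite sums fail.* There is $F\in C(V_\alpha)$ that is not of the form $g\big(\int h(x,u(x))\,dx\big)$ for any $m$, any continuous $h:K_1\times\mathbb R\to\mathbb R^m$ and any $g:\mathbb R^m\to\mathbb R$.

(b) *A linear encoder fails.* There is $F\in C(V_\alpha)$ that is not of the form $\int_0^1 g\big(s,\int\kappa(s,x)u(x)\,dx\big)ds$ for any bounded Borel functions $\kappa$ and $g$.

(c) *Analytic encoders fail.* Let $\psi:[0,1]\times C(K_1)\to\mathbb R^m$ be continuous, and suppose each $\psi(s,\cdot)$ is real analytic on every finite-dimensional subspace. Then some $F\in C(V_\alpha)$ is not of the form $\int_0^1g(s,\psi(s,u))\,ds$ with $g$ continuous.

(d) *The kernel in Theorem 5.1 must depend on $V$.* Let $\psi$ be a Urysohn layer with a scalar $C^1$ kernel. Then there are a compact $V\subset C(K_1)$ and $F\in C(V)$ that is not of the form $\int_0^1g(s,\psi(s,u))\,ds$ with $g$ continuous.

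In (a) and (b) the encoder may depend on the target. Part (c) covers neural operators of any finite depth and width with continuous kernels and biases and an analytic activation, since such an activation extends holomorphically near every compact interval. Thus ReLU cannot be replaced in Theorem 5.2 by tanh, softplus or GELU. The proof is in Appendix B.

### 6.2 Regularity of the outer function

Call a bounded function $g$ *log-Hölder of order $\gamma>0$* if

$$|g(t)-g(t')|\le C\Big(\log\frac1{|t-t'|}\Big)^{-\gamma}\qquad\text{whenever }0<|t-t'|\le\tfrac12 .$$

**Theorem 6.2.** Consider representations $F(u)=\int_0^1g\big(\int h(s,x,u(x))\,dx\big)ds$ on $V_\alpha$.

(a) If $\gamma<\alpha/d$, there is a smooth $h$ with which every Lipschitz functional $F$ has a representation where $g$ is log-Hölder of order $\gamma$ and linear in $F$.

(b) If $\gamma>\alpha/d$, some Lipschitz functional has no representation with $g$ log-Hölder of order $\gamma$, even if $h$ may be any locally Lipschitz kernel depending on $F$.

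The proof is in Appendix C.

## 7 Discussion and Limitations

These are representation theorems, and we make no claim about training. Discretizing the outer mean is cheap: at each $(u,y)$, an average over $m$ independent seeds is unbiased and has standard deviation at most $(1+\eta)\|G\|_{\mathcal O}/\sqrt m$. The cost of infinite dimension lies in $g$. By Theorem 6.2, its argument must in general be computed to very high precision. We have not decided the endpoint $\gamma=\alpha/d$. Our kernels are also not translation invariant, so Theorem 5.2 does not cover Fourier neural operators.

## 8 Conclusion

Kolmogorov's superposition theorem holds for continuous operators on arbitrary compact sets of continuous functions when its outer sum is replaced by a mean. One smooth integral layer reduces every such operator to a continuous function of one variable, linearly and almost isometrically. Finite sums, linear encoders and analytic encoders cannot do this.

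## Appendix A. Proofs of Lemma 3.2 and Theorems 5.1 and 5.2

We write $\|\cdot\|_{(k)}$ for the $C^k$ norm on the ball of radius $k$ about the origin. A series of smooth functions whose $k$-th term satisfies $\|\cdot\|_{(k)}\le2^{-k}$ converges locally uniformly to a smooth function.

Fix a smooth probability density $\rho$ supported in $[-1,1]$. For $0<\tau\le1/4$, let $Q_\tau$ be the convolution of the floor function with $\tau^{-1}\rho(\cdot/\tau)$. It is smooth and non-decreasing, and

$$Q_\tau(a+1)=Q_\tau(a)+1,\qquad \lfloor a-\tau\rfloor\le Q_\tau(a)\le\lfloor a+\tau\rfloor. \tag{5}$$

**Proof of Lemma 3.2.** By the Arzelà–Ascoli theorem, $V$ is equicontinuous and bounded by some $R>0$. As in the discretization lemma of [1], any sufficiently fine net $x_1,\dots,x_N$ of $K_1$ therefore satisfies

$$\|u-v\|_\infty\le\max_j|u(x_j)-v(x_j)|+\delta\qquad(u,v\in V). \tag{6}$$

Put $\ell(a)=1+(a+R)/\delta$, $B=\lceil2R/\delta\rceil+3$ and $M=B^N-1$. For $|a|\le R$ and $s\in[-\frac12,\frac32]$, both $\lfloor\ell(a)+s\rfloor$ and $Q_\tau(\ell(a)+s)$ lie in $[0,B-1]$. Define the discontinuous code

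$$c(s,u)=\sum_{j=1}^NB^{j-1}\lfloor\ell(u(x_j))+s\rfloor .$$

Suppose $c(s,u)=c(s',v)$ with $s,s'\in[0,1]$. Then the base $B$ digits agree, so $|u(x_j)-v(x_j)|\le2\delta$ for all $j$, and (6) gives $\|u-v\|_\infty\le3\delta$. For each attained value $i$ of $c$, let $D(i)$ be an element of $V$ that attains it for some seed in $[0,1]$. Define $D$ arbitrarily elsewhere. Then

$$\|D(c(s,u))-u\|_\infty\le3\delta\qquad(s\in[0,1],\ u\in V). \tag{7}$$

Now fix $\tau$. By equicontinuity there are smooth bumps $\varphi_j\ge0$ with $\varphi_j(x_j)>0$ such that $|u(x)-u(x_j)|\le\tau\delta$ for all $u\in V$ and $x\in K_1\cap\operatorname{supp}\varphi_j$. Since $\lambda$ has support $K_1$, the normalizing factors $\int\varphi_j\,d\lambda$ are positive. Set

$$h(s,x,a)=\sum_{j=1}^NB^{j-1}\frac{\varphi_j(x)}{\int\varphi_j\,d\lambda}\,Q_\tau(\ell(a)+s),\qquad \psi(s,u)=\int h(s,x,u(x))\,d\lambda(x). \tag{8}$$

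Then $h$ is smooth and $\psi$ takes values in $[0,M]$.

Fix $u$, and suppose each $\ell(u(x_j))+s$ has distance more than $2\tau$ from $\mathbb Z$. By (5), $Q_\tau(\ell(u(x))+s)=\lfloor\ell(u(x_j))+s\rfloor$ on $K_1\cap\operatorname{supp}\varphi_j$, so $\psi(s,u)=c(s,u)$. Hence

$$\big|\{s\in[0,1]:\psi(s,u)\ne c(s,u)\}\big|\le4N\tau. \tag{9}$$

We have built a $(3\delta,4N\tau)$-code. Since $\delta$ is arbitrary and $N$ does not depend on $\tau$, the lemma follows. ∎

The next lemma turns a sequence of codes into an exact representation.

**Lemma A.1.** Let $0<\varepsilon<1/2$. For each $k\ge1$, let $(M_k,\psi_k,D_k)$ be a $(2^{-k},2^{-k}\varepsilon)$-code for a compact metric space $X$. Let $\beta_0=1$ and $0<\beta_k\le\beta_{k-1}/(4M_k)$. Then $\psi=\sum_{k\ge1}\beta_k\psi_k$ is an encoder, and it is exactly universal with constant $(1-2\varepsilon)^{-1}$ on every compact $X'\subset X$.

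*Proof.* For $j>k\ge0$ we have $\beta_jM_j\le4^{k-j}\beta_k$, and so

$$\sum_{j>k}\beta_jM_j\le\beta_k/3. \tag{10}$$

In particular, the series for $\psi$ converges uniformly.

Let $\Omega=\prod_k\{0,\dots,M_k\}$ with the product topology, and let $\iota(c)=\sum_k\beta_kc_k$. This map is continuous. It is also injective: if $c$ and $c'$ first differ at index $k$, then $|\iota(c)-\iota(c')|\ge2\beta_k/3$ by (10). The set

$$Z=\{(c,z)\in\Omega\times X':\ \operatorname{dist}(D_k(c_k),z)\le2^{-k}\text{ for all }k\}$$

is compact, and on it $c$ determines $z=\lim_kD_k(c_k)$. Thus $(c,z)\mapsto\iota(c)$ is a homeomorphism from $Z$ onto a compact set $\Gamma\subset\mathbb R$. Its inverse, followed by the projection to $X'$, is a continuous map $\pi:\Gamma\to X'$.

Fix $z\in X'$. Outside a set of seeds of measure at most $\sum_k2^{-k}\varepsilon=\varepsilon$, all the codes succeed together. For these seeds $((\psi_k(s,z))_k,z)\in Z$, so

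$$\psi(s,z)\in\Gamma\qquad\text{and}\qquad\pi(\psi(s,z))=z. \tag{11}$$

For $F\in C(X')$, let $TF$ equal $F\circ\pi$ on $\Gamma$. Extend it affinely across the bounded components of $\mathbb R\setminus\Gamma$, and by constants on the two unbounded ones. The extension is continuous, because $F\circ\pi$ is uniformly continuous and only finitely many components exceed any given length. So $T:C(X')\to C_b(\mathbb R)$ is linear with norm at most one.

Define $S:C_b(\mathbb R)\to C(X')$ by $Sg(z)=\int_0^1g(\psi(s,z))\,ds$. By (11), the integrand in $STF(z)$ equals $F(z)$ outside a set of measure at most $\varepsilon$. Hence $\|I-ST\|\le2\varepsilon<1$. The operator

$$\Lambda=T\sum_{n\ge0}(I-ST)^n$$

satisfies $S\Lambda=I$ and $\|\Lambda\|\le(1-2\varepsilon)^{-1}$. ∎

In the next two proofs, fix $\varepsilon\in(0,\frac12)$ with $(1-2\varepsilon)^{-1}\le1+\eta$. The first inequality in (4) is automatic, because the output is a mean of values of $g$.

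**Proof of Theorem 5.1.** Add $d$ new points $p_1,\dots,p_d\in\mathbb R^d\setminus K_1$ to $K_1$, each with unit mass. A pair $(u,y)$ defines a continuous function on the enlarged set, equal to $u$ on $K_1$ and to $y_i$ at $p_i$. This identifies $X=V\times K_2$ with a compact set of continuous functions.

Lemma 3.2 gives $(2^{-k},2^{-k}\varepsilon)$-codes for $X$ with smooth kernels $h_k$. Choose $\beta_k$ inductively, as in Lemma A.1 and so small that $\beta_k\|h_k\|_{(k)}\le2^{-k}$. Then $h=\sum_k\beta_kh_k$ is smooth, and

$$\sum_k\beta_k\psi_k(s,(u,y))=\int_{K_1}h(s,x,u(x))\,d\lambda(x)+b(s,y),\qquad b(s,y)=\sum_{i=1}^dh(s,p_i,y_i).$$

Lemma A.1, applied to $F(u,y)=G(u)(y)$, completes the proof. ∎

**Proof of Theorem 5.2.** Give $H=[0,1]^{\mathbb N}$ the metric $\max_{j\ge1}2^{-j}|a_j-a_j'|$. With $B_k=2^k+3$ and $\tau_k=2^{-k}\varepsilon/(2k)$, put

$$\psi_k(s,a)=\sum_{j=1}^kB_k^{j-1}Q_{\tau_k}(2^ka_j+1+s).$$

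Outside a set of seeds of measure at most $2k\tau_k$, each $Q_{\tau_k}$ here agrees with the floor function. Two points with the same digits, for possibly different seeds, differ by at most $2^{1-k}$ in each of the first $k$ coordinates. Their distance is therefore at most $2^{-k}$. With a decoder chosen as in (7), $\psi_k$ is a $(2^{-k},2^{-k}\varepsilon)$-code for $H$.

Let $\sigma(a)=1/(1+e^{-a})$. Let $m_{d+1},m_{d+2},\dots$ list the monomials on $\mathbb R^d$, and write $\langle m,u\rangle=\int mu\,d\lambda$. Define

$$\mathcal E(u,y)=\big(\sigma(y_1),\dots,\sigma(y_d),\sigma(\langle m_{d+1},u\rangle),\sigma(\langle m_{d+2},u\rangle),\dots\big)\in H.$$

This map is continuous on $L^1(\lambda)\times\mathbb R^d$, and it is injective because polynomials are dense in $C(K_1)$. It is thus a homeomorphism from any compact $V\times K_2$ onto its image. By Lemma A.1, it suffices to write $\sum_k\beta_k\psi_k(s,\mathcal E(u,y))$, for suitable $\beta_k$, as the argument of $g$ in (3).

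Put $q_k(s,a)=Q_{\tau_k}(2^k\sigma(a)+1+s)$. Every partial derivative of $q_k$ that involves $\partial_a$ is $O(e^{-|a|})$, uniformly in $s$. Integrating twice from $-\infty$ gives

$$q_k(s,a)=Q_{\tau_k}(1+s)+\int_{\mathbb R}\partial_a^2q_k(s,\theta)\,\mathrm{ReLU}(a-\theta)\,d\theta. \tag{12}$$

Choose disjoint open intervals $J_{k,j}\subset[0,1]$ for $d<j\le k$. On $J_{k,j}$, let $\theta=\theta(t)$ be the tangent of the increasing affine map onto $(-\frac\pi2,\frac\pi2)$. With $\chi(\theta)=1/\cosh(\theta/2)$ and constants $\omega_k>0$, define for $t\in J_{k,j}$

$$\kappa_1(t,x)=\omega_k\chi(\theta)m_j(x),\qquad b_1(t)=-\omega_k\chi(\theta)\theta,\qquad \kappa_2(s,t)=\beta_kB_k^{j-1}\frac{\partial_a^2q_k(s,\theta)\,\theta'(t)}{\omega_k\chi(\theta)}.$$

Set these functions to zero for all other $t$. The derivatives of $\theta(t)$ are polynomials in $\theta$, so each piece and all of its derivatives decay exponentially in $|\theta|$. Each piece is therefore smooth after extension by zero.

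By (12) and the positive homogeneity of ReLU, the interval $J_{k,j}$ contributes

$$\beta_kB_k^{j-1}\big(q_k(s,\langle m_j,u\rangle)-Q_{\tau_k}(1+s)\big)$$

to the $t$-integral in (3). The missing terms do not depend on $u$, and we collect them in

$$b_2(s,y)=\sum_k\beta_k\Big(\sum_{j\le\min(d,k)}B_k^{j-1}q_k(s,y_j)+\sum_{d<j\le k}B_k^{j-1}Q_{\tau_k}(1+s)\Big).$$

For each $k$, first choose $\omega_k$ so that the level $k$ parts of $\kappa_1$ and $b_1$ satisfy $\|\cdot\|_{(k)}\le2^{-k}$. Then choose $\beta_k$, as in Lemma A.1, so that the same holds for $\kappa_2$ and $b_2$. All four functions are now smooth, and none depends on $V$ or $K_2$. The integrand in $t$ is bounded, so we may sum the contributions of the intervals, which gives the required identity. ∎

## Appendix B. Proof of Theorem 6.1

Choose disjoint balls in $K_1$ with centres $p_j$ and radii $r_j$, $j\ge0$, and let $e_j(x)=\frac12(r_j-|x-p_j|)_+$. The map $a\mapsto\sum_ja_je_j$ embeds $[-1,1]^{\mathbb N_0}$ as a compact subset of $V_\alpha$. By the Tietze extension theorem, it suffices in (a)–(c) to define $F$ on a closed part of this subset.

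**Proof of (a).** Let $F(\sum_ja_je_j)=\sum_{j\ge1}(a_0/2)^ja_j$. Suppose $F=g\circ P$, where $P(u)=\int h(x,u(x))\,dx\in\mathbb R^m$. The Borsuk–Ulam theorem gives a unit vector $(a_1,\dots,a_{m+1})$ such that $v=\sum_{j=1}^{m+1}a_je_j$ satisfies $P(v)=P(-v)$. Since $e_0$ and $v$ have disjoint supports,

$$P(a_0e_0\pm v)=P(a_0e_0)+P(\pm v)-P(0).$$

Hence $F(a_0e_0+v)=F(a_0e_0-v)$ for every $a_0\in[-1,1]$. The non-zero polynomial $\sum_{j=1}^{m+1}(a_0/2)^ja_j$ then vanishes identically, a contradiction. ∎

**Proof of (b).** For such a representation, $f(z)=F(z_1e_1+z_2e_2)$ has the form $\int_0^1g(s,\xi(s)\cdot z)\,ds$. For each $s$, rotate coordinates so that the integrand depends only on $z_1$, and integrate first in $z_2$. The Fresnel bound $|\int_{-r}^re^{int^2}dt|\le Cn^{-1/2}$ gives

$$\sup_{n\ge1}\ n^{1/2}\Big|\int_{|z|\le1}f(z)e^{in|z|^2}dz\Big|\le2C\|g\|_\infty .$$

The $n$-th linear functional on the left has norm $\pi n^{1/2}$ on the complex continuous functions on the disc. By the uniform boundedness principle, the supremum is infinite for some continuous $f$, and hence for its real or imaginary part. ∎

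For (c) and (d) we use an averaged form of the Vitushkin–Henkin obstruction [12]. Norms of measures are total variation norms.

**Lemma B.1.** Let $U\subset\mathbb R^{m+1}$ be open, $z_0\in U$ and $\varepsilon>0$. Let $\psi:[0,1]\times U\to\mathbb R^m$ be continuous, with each $\psi_s=\psi(s,\cdot)$ of class $C^1$. Suppose that, for $s$ outside a set of measure at most $\varepsilon$, the derivative of $\psi_s$ has constant rank near $z_0$. Then there is a complex measure $\nu$, compactly supported in $U$, with

$$\|\nu\|=1,\qquad\int_0^1\|(\psi_s)_*\nu\|\,ds\le2\varepsilon .$$

*Proof.* The row space of $\psi_s'(z_0)$ is a proper subspace of $\mathbb R^{m+1}$. By Fubini's theorem, some vector $\xi$ lies outside it for almost every $s$. Call $s$ good if this holds and the rank is constant near $z_0$.

For good $s$, let $t$ be a maximal list of components of $\psi_s$ whose differentials at $z_0$ are independent. Then $t$ and $a=\xi\cdot z$ extend to a $C^1$ chart $(t,a,w)$ near $z_0$. Because the rank is constant, $\psi_s$ depends only on $t$ in a small box of this chart.

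Let $\nu_{l,n}$ be $e^{in\xi\cdot z}$ times the uniform probability measure on the ball $B(z_0,1/l)$. For large $l$ the ball lies in the box. If $p\in L^1$ is the density of the uniform measure in the chart, then

$$\|(\psi_s)_*\nu_{l,n}\|\le\iint\Big|\int e^{ina}p(t,a,w)\,da\Big|\,dt\,dw .$$

The right side tends to zero as $n\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. The left side is at most one, and it is lower semicontinuous in $s$, hence measurable. Two applications of the reverse Fatou lemma give

$$\limsup_{l\to\infty}\ \limsup_{n\to\infty}\int_0^1\|(\psi_s)_*\nu_{l,n}\|\,ds\le\varepsilon .\qquad∎$$

Suppose that every $F\in C(V)$ has the form $\int_0^1g(s,\psi(s,u))\,ds$ with $g$ continuous. Since $\psi$ has compact range on $[0,1]\times V$, we may take $g$ bounded. By the open mapping theorem we may also take $\|g\|_\infty\le C\|F\|_\infty$, and after enlarging $C$ this holds for complex $F$. Integrating against a measure $\nu$ on $V$ gives

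$$\|\nu\|\le C\int_0^1\|(\psi_s)_*\nu\|\,ds. \tag{13}$$

We contradict (13) in both cases.

**Proof of (c).** Restrict $\psi$ to the functions $\sum_{j=1}^{m+1}z_je_j$ with $z\in U=(-1,1)^{m+1}$. For each $s$, analyticity implies that $\psi_s'$ attains its maximal rank on an open subset of $U$ of full measure. By Fubini's theorem, some $z_0$ lies in this subset for almost every $s$. Lemma B.1 then applies for every $\varepsilon>0$, which contradicts (13). ∎

**Proof of (d).** Fix $n$. Let $O$ be the set of seeds $s$ for which $\partial_ah(s,\cdot,\cdot)$ is not identically zero on $K_1\times(-\frac1n,\frac1n)$. For $s\notin O$, the functional $\psi_s$ is constant on $\{\|u\|_\infty<1/n\}$.

For $s\in O$, the graph of $x\mapsto\frac1n(1-\frac1l)\sin(lx_1)$ meets the open set $\{\partial_ah(s,\cdot,\cdot)\neq0\}$ for all large $l$. Hence one of these functions, which we call $u_n$, has the property that

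$$k_s(x)=\partial_ah(s,x,u_n(x))$$

is not identically zero for all $s\in O$ outside a set of measure at most $1/n$.

For each such $s$, the function $\xi\mapsto\int k_s(x)e^{\xi\cdot x}dx$ is real analytic and not identically zero. By Fubini's theorem, some $v(x)=e^{\xi\cdot x}$ satisfies $\int k_sv\ne0$ for almost all such $s$. Take any $v'\in C(K_1)$ linearly independent of $v$. The derivative of $z\mapsto\psi_s(u_n+z_1v+z_2v')$ then has constant rank near $0$, except for a set of seeds of measure at most $1/n$.

Let $W_n$ be a closed disc in this affine plane, centred at $u_n$ and contained in $\{\|u\|_\infty<1/n\}$. The set $V=\{0\}\cup\bigcup_nW_n$ is compact. Lemma B.1 gives a measure of norm one on $W_n$ for which the right side of (13) is at most $2C/n$. This is a contradiction for large $n$. ∎

## Appendix C. Proof of Theorem 6.2

**Proof of (a).** Fix $\vartheta$ with $\gamma d/\alpha<\vartheta<1$. Let $\|F\|_\vartheta$ be the sum of the supremum norm and the $\vartheta$-Hölder seminorm on $V_\alpha$. It is finite for Lipschitz $F$. We give each resolution its own interval of seeds and sum the Neumann series in this norm.

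Put $E_k=k2^{kd/\alpha}$, so that $E_{k+1}\le CE_k$. Here and below, constants do not depend on $k$ or $F$.

*Step 1: a telescoping series.* Run the proof of Lemma 3.2 with $R=1$, $\delta=2^{-k}$ and a grid of at most $C2^{kd/\alpha}$ points. This gives $c_k$, $D_k$ and $M_k\le e^{CE_k}$, and for each $\tau$ a layer $\psi_{k,\tau}$ as in (8). Put $c_0=\psi_{0,\tau}=M_0=0$. For numbers $\tau_k$ to be chosen, define

$$\tilde c_k=c_k+(M_k+1)c_{k-1},\qquad\tilde\psi_k=\psi_{k,\tau_k}+(M_k+1)\psi_{k-1,\tau_k}.$$

For seeds in $[-\frac12,\frac32]$, both take values in $[0,L_k]$, where $L_k=(M_k+1)(M_{k-1}+1)\le e^{CE_k}$. The value of $\tilde c_k$ determines $c_k$ and $c_{k-1}$. So for $s\in[0,1]$ and $u\in V_\alpha$ we may set

$$f_k(\tilde c_k(s,u))=F\big(D_k(c_k(s,u))\big)-F\big(D_{k-1}(c_{k-1}(s,u))\big),$$

omitting the last term when $k=1$. Set $f_k=0$ at the other integers of $[0,L_k]$, and interpolate linearly. Then $f_k$ is linear in $F$, and its supremum norm and Lipschitz constant are at most $4\|F\|_\infty$. By (7),

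$$\|f_k\|_\infty\le C2^{-k\vartheta}\|F\|_\vartheta,\qquad F(u)=\sum_{k\ge1}\int_0^1f_k(\tilde c_k(s,u))\,ds. \tag{14}$$

*Step 2: the error of smoothing.* Let

$$A_k(u)=\int_0^1\big[f_k(\tilde\psi_k(s,u))-f_k(\tilde c_k(s,u))\big]ds .$$

By (9), $\|A_k\|_\infty\le e^{CE_k}\tau_k\|F\|_\infty$. Monotonicity and (5) give

$$\int_0^1|Q_\tau(a+s)-Q_\tau(a'+s)|\,ds=|a-a'|,$$

and the same holds for the floor function. Thus $A_k$ has Lipschitz constant at most $e^{CE_k}\|F\|_\infty$, *independently of $\tau_k$*. Interpolating these two bounds gives $\|A_k\|_\vartheta\le e^{CE_k}\tau_k^{1-\vartheta}\|F\|_\infty$. We take $\tau_k=e^{-C_1E_k}$, with $C_1$ so large that

$$\|A_k\|_\vartheta\le2^{-k-2}\|F\|_\infty. \tag{15}$$

*Step 3: the outer function.* Let $\beta_k=e^{-kE_k}$, so that $\beta_{k+1}\le\beta_k/4$. Let $I_k=(\frac1{k+1},\frac1k]$, and let $\sigma_k$ be the increasing affine map of $I_k$ onto $(0,1]$. Put

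$$\Phi_k(s,u)=\beta_k\big(1+\tilde\psi_k(\sigma_k(s),u)/L_k\big).$$

This is a Urysohn layer, and its values lie in $[\beta_k,2\beta_k]$ when $s$ is within $|I_k|/2$ of $I_k$. Define $g=TF$ on these ranges by

$$g\big(\beta_k(1+t/L_k)\big)=f_k(t)/|I_k|\qquad(0\le t\le L_k).$$

Extend $g$ affinely between them, by a constant to the right of $2\beta_1$, and by zero on $(-\infty,0]$. The bounds on $f_k$ give

$$\sup_{t\le2\beta_k}|g(t)|\le Ck^22^{-k\vartheta}\|F\|_\vartheta,\qquad |tg'(t)|\le e^{CE_k}\|F\|_\infty\ \text{ for a.e. }t\ge\beta_k. \tag{16}$$

Suppose $t<t'$ and $\beta_{k+1}^2<t'-t\le\beta_k^2$. If $t<\beta_k$, both points are at most $2\beta_k$ and the first bound applies. Otherwise the second bound gives $|g(t)-g(t')|\le e^{CE_k}\beta_k\|F\|_\infty$. In either case

$$|g(t)-g(t')|\le Ck^22^{-k\vartheta}\|F\|_\vartheta .$$

We also have $\log(1/|t-t'|)\le Ck^22^{kd/\alpha}$. Since $\vartheta>\gamma d/\alpha$ and $g$ is bounded, $g$ is log-Hölder of order $\gamma$.

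*Step 4: joining the intervals.* Let $J_k$ be the interval of radius $r_k=e^{-C_2E_k}$ about $\frac1{k+1}$, with $C_2$ large enough that $r_k\le|I_{k+1}|/4$. Let $(\zeta_k)$ be a smooth partition of unity on $(0,1]$ that agrees with $(\mathbf 1_{I_k})$ outside $\bigcup_kJ_k$. On $J_k$ it passes from $\zeta_{k+1}$ to $\zeta_k$ by a rescaled copy of one fixed cutoff. Put

$$\Phi=\sum_k\zeta_k\Phi_k,\qquad\Phi^0=\sum_k\mathbf 1_{I_k}\Phi_k,\qquad A_k'(u)=\int_{J_k}\big[g(\Phi(s,u))-g(\Phi^0(s,u))\big]ds,$$

with $\Phi=0$ for $s\le0$.

For $s\in J_k$ and $j\in\{k,k+1\}$, the bound $Q_\tau'\le C/\tau$ gives

$$|\Phi_j(s,u)-\Phi_j(s,v)|\le e^{CE_k}\|u-v\|_\infty\min\{\Phi_j(s,u),\Phi_j(s,v)\},$$

where $C$ depends on $C_1$ but not on $C_2$. This inequality passes to convex combinations. So on $J_k$, both $\log\Phi$ and $\log\Phi^0$ are $e^{CE_k}$-Lipschitz in $u$, and $\Phi,\Phi^0\ge\beta_{k+1}$. By (16), $\|A_k'\|_\vartheta\le r_ke^{CE_k}\|F\|_\vartheta$. We enlarge $C_2$ so that

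$$\|A_k'\|_\vartheta\le2^{-k-2}\|F\|_\vartheta. \tag{17}$$

To check smoothness, take the bumps in $\tilde\psi_k$ to be translates of one radial bump, dilated to radius $(\tau_k2^{-k})^{1/\alpha}$. Every length scale in $\zeta_k\Phi_k$ is then at least $e^{-CE_k}$. For each fixed $n$, its kernel therefore satisfies $\|\cdot\|_{(n)}\le\beta_ke^{C(n)E_k}$, which is summable in $k$. Hence $\Phi$ is a Urysohn layer with a smooth kernel.

*Step 5: inversion.* Let $Sg(u)=\int_0^1g(\Phi(s,u))\,ds$. By construction,

$$\int_{I_k}g(\Phi_k(s,u))\,ds=\int_0^1f_k(\tilde\psi_k(s,u))\,ds .$$

So (14) gives $STF=F+\sum_k(A_k+A_k')$. By (15) and (17), $I-ST$ has norm at most $1/2$ on the Banach space of $\vartheta$-Hölder functionals. The outer function $T(ST)^{-1}F$ represents $F$ exactly, and it is log-Hölder of order $\gamma$ by Step 3. ∎

**Proof of (b).** We use the entropy method of [24]. Let $\mathcal R_n$ be the set of functionals that have a representation in which

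- $h$ is bounded by $n$ and $n$-Lipschitz on $[0,1]\times K_1\times[-1,1]$, and
- $g$ is bounded by $n$ and log-Hölder of order $\gamma$ with constant $n$.

For small $\varepsilon>0$, put $t=\exp(-(4n/\varepsilon)^{1/\gamma})$. Changing the argument of $g$ by at most $t$ changes its value by at most $\varepsilon/4$. A member of $\mathcal R_n$ is therefore determined to within $\varepsilon$ by the values of $h$ and $g|_{[-n,n]}$ on grids of mesh $c_nt$, rounded to multiples of $c_nt$, for a small constant $c_n>0$. So the $\varepsilon$-covering number of $\mathcal R_n$ in the supremum norm is at most

$$\exp\exp(C_n\varepsilon^{-1/\gamma}). \tag{18}$$

The same bound holds for the uniform closure of $\mathcal R_n$.

Suppose every Lipschitz functional lies in some $\mathcal R_n$. By the Baire category theorem, one of these closures contains a ball of the Banach space of Lipschitz functionals.

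On the other hand, $V_\alpha$ contains an $\varepsilon$-separated set of $P\ge\exp(c\varepsilon^{-d/\alpha})$ points [24]. As $A$ ranges over its non-empty subsets, the functionals $\min\{\varepsilon,\operatorname{dist}(\cdot,A)\}$ are $1$-Lipschitz and $\varepsilon$-separated. There are $2^P-1$ of them. After rescaling, this shows that every ball of Lipschitz functionals has $\varepsilon$-covering number at least $\exp\exp(c'\varepsilon^{-d/\alpha})$ for small $\varepsilon$. Since $1/\gamma<d/\alpha$, this contradicts (18). ∎
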